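# A Dichotomy for Analytic Proof Search over Finite Monadic Non-deterministic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finite monadic partial non-deterministic matrix has an analytic Hilbert-style calculus, whose proofs are trees. We determine for which of these matrices, over a finite signature, analytic proof search can be made efficient when calculi may use auxiliary dimensions besides acceptance and rejection. There are exactly two possibilities. In the first, the matrix has a finite analytic calculus whose rules have at most one formula in the succedent, and proofs of quadratic size are found in polynomial time. In the second, a single family of valid sequents requires analytic proof trees of exponential size in every finite sound calculus, whatever its number of dimensions. The truth-tables effectively determine which possibility holds, and no complexity-theoretic assumption is used.

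**Keywords:** Bilateralism · Non-deterministic semantics · Proof search · Proof complexity · Bounded width

## 1 Introduction

Non-deterministic matrices [3, 4] give finite semantics to many logics that have no ordinary finite truth-tables. When such a matrix is *monadic*, that is, when one-variable formulas tell its values apart, it has an analytic multiple-conclusion calculus [11] in the style of Shoesmith and Smiley [23]. Greati, Marcelino and Marcos [16] carried this construction over to bilateralist judgments, where acceptance and rejection occupy separate dimensions. Their proof-search algorithm takes exponential time in general, and polynomial time if no rule has two formulas in its succedent. They proposed two directions for further work: heuristics that improve the search on particular classes of logics, and consequence in more than two dimensions. Greati and Marcos [17] later showed that an extra dimension can make a logic finitely axiomatizable.

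These results leave a basic question open. Given a free choice of rules, dimensions and heuristics, on which matrices can analytic proof search be efficient? We answer it for all finite monadic matrices over finite signatures. A decidable condition divides them into *tame* and *wild* ones. One lookahead heuristic works for all tame matrices, and with auxiliary dimensions branching can even be eliminated. For wild matrices, analytic proofs are exponentially large in every finite sound calculus. Thus, once auxiliary dimensions are allowed, the single-succedent condition of [16] accounts for every case of subexponential analytic proof search.

The closest earlier results concern constraint satisfaction problems (CSPs). Barto and Kozik [6] characterized the CSPs solvable by local consistency, and Kozik [20] proved that singleton arc consistency solves all of them. Atserias and Ochremiak [2] and Grädel, Grohe, Pago and Pakusa [15] obtained the corresponding gap between polynomial and exponential refutations for standard propositional encodings. On the logical side, the computational complexity of consequence in Boolean fragments was classified in [8].

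The CSP theorems cannot simply be applied to the truth-tables. A sequent cannot in general say that two compound formulas have the same value, and it cannot contain two independently valued copies of one formula. The tables may therefore define a hard CSP while the logic is easy (Example 3). Moreover, auxiliary dimensions come with no semantics, and our lower bound has to cover all their possible uses. Most of our work goes into these two difficulties.

Section 2 fixes terminology and states the results we borrow. Section 3 presents the classification. Sections 4 and 5 treat tame and wild matrices, respectively, and Section 6 returns to calculi with exactly two dimensions. Four auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Languages and matrices

Fix a finite signature and a set of variables $p_1,p_2,\dots$, ordered by index. Nullary connectives are called *constants*. A *matrix* $\mathbb M$ consists of a finite set $V$ of values, subsets $\mathsf Y,\mathsf N\subseteq V$ of designated and anti-designated values, and a table $f_{\mathbb M}:V^r\to\mathcal P(V)$ for each $r$-ary connective $f$. A *valuation* is a map $v$ from formulas to $V$ such that
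$$v(f(A_1,\dots,A_r))\in f_{\mathbb M}(v(A_1),\dots,v(A_r)).$$

The *basic signs* are $\mathsf Y,\mathsf N,\bar{\mathsf Y},\bar{\mathsf N}$. They denote the two distinguished sets and their complements. A valuation *satisfies* the signed formula $\alpha{:}A$ if $v(A)\in\alpha$. A *sequent* is a finite set of formulas with basic signs, and it *holds* if no valuation satisfies all its members. This is the $\mathsf B$-entailment of [16], with signs marking the four positions of a statement. The *size* $|s|$ of a sequent $s$ is its number of symbols.

The matrix is *monadic* if for all values $x\ne y$ there are a formula $S$ in the single variable $p$ and a basic sign $\alpha$ such that $v(p)=x$ implies $v(S)\in\alpha$, while $v(p)=y$ implies $v(S)\notin\alpha$. Choosing one such $\alpha{:}S$ for each $y\neq x$ gives a finite set $\Delta_x(p)$ with
$$v(A)=x\quad\text{iff}\quad v\text{ satisfies }\Delta_x(A).\tag{1}$$

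For $X\subseteq V$, put $f_X(\vec x)=f_{\mathbb M}(\vec x)\cap X$. A non-empty $X$ is *total* if $f_X(\vec x)\ne\varnothing$ for all connectives $f$ and all tuples $\vec x$ from $X$. A *component* is a maximal total set. The image of a valuation is total, so it lies in a component. Conversely, a map from a subformula-closed set into a component $X$ that respects the tables extends to a valuation into $X$.

### 2.2 Calculi with auxiliary dimensions

A *calculus* has finitely many signs, or dimensions, including the basic ones. It has finitely many rule schemas $\Gamma/\Theta$, where $\Gamma$ and $\Theta$ are finite sets of signed formulas. It is *linear* if $|\Theta|\le1$ in every rule.

A *proof* of $s$ is a finite tree with root labelled $s$ and all leaves labelled $\star$. Each inner node, with label $\Omega$, is expanded by a substitution instance $\Gamma/\Theta$ of a rule with $\Gamma\subseteq\Omega$. Its children are labelled $\Omega\cup\{\varphi\}$, one for each $\varphi\in\Theta$. If $\Theta=\varnothing$, its only child is labelled $\star$. The *size* of a proof is its number of nodes.

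Let $\Psi$ be a finite set of formulas, in any number of variables. A proof of $s$ is *$\Psi$-analytic* if it uses only subformulas of $s$ and formulas obtained by substituting subformulas of $s$ for the variables of a member of $\Psi$. A calculus is *sound* if it proves only sequents that hold. This does not require any interpretation of the auxiliary signs. An *analytic calculus for $\mathbb M$* is a sound calculus in which, for some fixed finite $\Psi$, every sequent that holds has a $\Psi$-analytic proof.

The finite calculi of [16] are a special case. Add the *clash rules* $\mathsf Y{:}p,\bar{\mathsf Y}{:}p/\varnothing$ and $\mathsf N{:}p,\bar{\mathsf N}{:}p/\varnothing$, and apply them at the closed leaves. This at most doubles the size of a proof.

### 2.3 Polymorphisms, consistency and colourings

A *polymorphism* of a relational structure is an operation that preserves all its relations. An operation $w$ is *idempotent* if $w(x,\dots,x)=x$. For $k$-ary $w$ and $\pi:[k]\to[l]$, the *minor* $w^\pi$ is given by $w^\pi(x_1,\dots,x_l)=w(x_{\pi(1)},\dots,x_{\pi(k)})$.

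Call $\pi:[k]\to[2]$ *special* if it takes the value 1 exactly once. Operations $w_2,w_3,w_4$ of arities $2,3,4$ form a *linked triple* if $w_2=w_k^\pi$ for $k=3,4$ and all special $\pi$.

**Fact 1** (combining [21], [26] and [24]). *Suppose a finite idempotent algebra has no linked triple of term operations. Then there are a subuniverse $S$, a finite abelian group $Q\neq0$ and a surjection $\eta:S\to Q$ with the following property. Every $k$-ary term operation $w$ has coefficients $c_1,\dots,c_k\in\operatorname{End}(Q)$ such that $\sum_i c_i=\mathrm{id}$ and $\eta(w(a_1,\dots,a_k))=\sum_i c_i\eta(a_i)$ on $S$.*

The coefficients are unique, and the $j$-th coefficient of $w^\pi$ is $\sum_{\pi(i)=j}c_i$. Idempotent operations of the form $\sum_i c_ix_i$ on $Q$ never form a linked triple, since this would give $3c=4c=\mathrm{id}$ for some $c$.

An *instance* over a structure is a finite set of constraints $R(z_1,\dots,z_r)$, in which variables may repeat. A family $(D_z)$ of non-empty sets is *arc consistent* if, for each constraint, $R\cap\prod_jD_{z_j}$ projects onto every factor. It is *singleton arc consistent* if, for each $z$ and $a\in D_z$, there is an arc consistent family $D'\subseteq D$ with $D'_z=\{a\}$.

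**Fact 2** ([20, Corollary 3.1], with [6, 21]). *Over a finite structure with a linked triple of polymorphisms, every instance with a singleton arc consistent family has a solution.*

We also use the Nešetřil–Rödl and Abramson–Harrington theorem, iterated over the finitely many isomorphism types involved.

**Fact 3** ([22, 1]). *Let $\mathbf B$ be a finite linearly ordered structure in a finite relational signature, and let $K,c\geq 1$. There is a finite linearly ordered structure $\mathbf C$ with the following property. For every $c$-colouring of its subsets of size at most $K$, there is an induced copy of $\mathbf B$ within which the colour of a subset depends only on its isomorphism type.*

## 3 Classifying monadic matrices

Fix a component $X$. A *word* is a string $u$ of unary connectives, and $uA$ is the result of prefixing it to $A$. A *frame* is a finite suffix-closed set $T$ of words containing the empty word $\epsilon$. The words of length at most $h$ form a frame $T_h$.

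A *$T$-block* is a map $\beta:T\to X$ with $\beta(gu)\in g_X(\beta(u))$ whenever $gu\in T$. It records possible values of the formulas $uA$. By totality, blocks extend to larger frames.

A *head* is a connective of arity at least 2, or a new nullary symbol $\bullet$ with $\bullet_X=X$. A *list* is a singleton subset of $X$, or a set $\alpha\cap X$ with $\alpha$ a basic sign.

**Definition 1.** The structure $\mathbf P_X$ has the non-empty subsets of $X$ as its elements. Its relations are:

- the inclusion order;
- for each list $Z$, the unary relation $\{U:U\subseteq Z\}$;
- for each $r$-ary head $f$ and each frame $T$, a relation $R_{f,T}$. It consists of the tuples $(S_1,\dots,S_r,(U_u)_{u\in T})$ such that, for every $\vec a\in\prod_j S_j$, some $T$-block $\beta$ has $\beta(\epsilon)\in f_X(\vec a)$ and $\beta(u)\in U_u$ for all $u\in T$.

A matrix is *tame* if $\mathbf P_X$ has a linked triple of polymorphisms for every component $X$. Otherwise it is *wild*.

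If $T\subseteq T'$, then $R_{f,T}$ is a projection of $R_{f,T'}$. Hence an operation that preserves the latter also preserves the former.

**Theorem 1.** *Let $\mathbb M$ be a finite monadic matrix over a finite signature.*

1. *If $\mathbb M$ is tame, it has two analytic calculi with auxiliary signs, one linear and one using only subformulas. In each, every sequent $s$ that holds has an analytic proof of size $O(|s|^2)$. A polynomial-time algorithm finds this proof or reports that $s$ does not hold.*
2. *If $\mathbb M$ is wild, then for all large even $n$ there is a sequent $s_n$ of size $O(n)$ that holds, with the following property. For every sound calculus and every finite $\Psi$, all $\Psi$-analytic proofs of $s_n$ have size $2^{\Omega(n)}$.*
3. *Whether $\mathbb M$ is tame is decidable from its tables and distinguished sets.*

**Corollary 1.** *For such a matrix the following are equivalent:*

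- (a) *it is tame;*
- (b) *it has a linear analytic calculus;*
- (c) *it has an analytic calculus with analytic proofs of polynomial size;*
- (d) *it has an analytic calculus with analytic proofs of size $2^{o(|s|)}$.*

*Proof.* Only polynomially many signed formulas are available to an analytic proof. In a linear proof, steps that add nothing can be deleted, so (b) implies (c). Clearly (c) implies (d). Theorem 1 gives (a)⇒(b) and (d)⇒(a). ∎

**Example 1.** Suppose a component meets both $\mathsf Y$ and $\bar{\mathsf Y}$, and $\wedge,\vee$ behave classically with respect to $\mathsf Y$. This is so for classical logic and for the matrices given in [16] for First Degree Entailment, Kleene's logic and **mCi**.

Call a set *pure* if it lies inside $\mathsf Y$ or inside $\bar{\mathsf Y}$. Requiring a designated disjunction and an undesignated conjunction defines, in $\mathbf P_X$, the pairs of pure sets of opposite kinds. Two disjunctions define the ternary clause on pure sets. Apply a polymorphism to tuples formed from one designated and one undesignated singleton. It induces a Boolean function preserving $\neq$ and the ternary clause, which must be a projection. These matrices are therefore wild.

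**Example 2.** In the Boolean matrix for exclusive disjunction, the condition $S\oplus S\subseteq\{0\}$ defines the singletons, and on singletons all polymorphisms are idempotent linear maps. So the matrix is wild, although Gaussian elimination decides it in polynomial time.

**Example 3.** The four-valued matrix for information processors in [16, Example 1] has a linear analytic calculus, so it is tame. So is every monadic matrix with no connective of arity greater than 1, as Section 4 shows. This includes a three-valued matrix with $g_{\mathbb M}(x)=V\setminus\{x\}$, whose table defines the CSP of 3-colouring.

Part 3 of the theorem is the following lemma, proved in the Appendix.

**Lemma 1.** *Tameness is decidable.*

## 4 Proof search over tame matrices

A *case* $\kappa$ consists of a component $X$ and a value $\kappa(f)\in f_X$ for each constant $f$. A valuation is *of case $\kappa$* if it maps into $X$ and gives the constants these values. There are finitely many cases, and every valuation is of some case.

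For each $\kappa$ and $x\in X$ we introduce signs $x^+_\kappa$ and $x^-_\kappa$, in the spirit of Hähnle's sets as signs [18]. We read $x_\kappa^+{:}A$ as "the valuation is of case $\kappa$ and gives $A$ the value $x$", and $x^-_\kappa{:}A$ as its negation. We omit $\kappa$ when it is fixed.

**Definition 2.** For each case and all $x,y\in X$, the *probing calculus* has these rules:

- **(r1)** $\alpha{:}p\,/\,x^-{:}p$, for basic $\alpha$ with $x\notin\alpha$.
- **(r2)** $\varnothing\,/\,x^-{:}f$, for constants $f$ with $x\ne\kappa(f)$.
- **(r3)** $\{a^-{:}A_i\mid 0\le i\le r,\ a\in X\setminus Z_i\}\,/\,x^-{:}A_j$. Here $r\geq1$, $A_0=f(p_1,\dots,p_r)$, and $A_i=p_i$ for $i\ge1$. The sets $Z_i\subseteq X$ are such that no $(a_0,\dots,a_r)\in\prod_i Z_i$ has both $a_0\in f_X(a_1,\dots,a_r)$ and $a_j=x$.
- **(b1)** $\varnothing\,/\,x^+{:}p,\ x^-{:}p$.
- **(b2)** $x^+{:}p\,/\,y^-{:}p$, for $y\ne x$.
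- **(b3)** $x^+{:}p,\ \{a^-{:}q\mid a\in X\}\,/\,\varnothing$.

One further rule combines the cases, using a distinct variable $p_\kappa$ for each:

- **(r4)** $\{x_\kappa^-{:}p_\kappa\mid\kappa\text{ a case},\ x\text{ in its component}\}\,/\,\varnothing$.

Under the stated reading, a valuation that satisfies the antecedent of a rule instance satisfies a member of its succedent. Hence the calculus is sound.

The search procedure is the singleton consistency test of [13]. It uses unnested case splits, as at the first level of depth-bounded reasoning [12]. Let $S$ be the set of subformulas of $s$. We use only rule instances within $S$ and omit steps that add nothing. Let $D^\kappa_A$ be the set of $x\in X$ such that $x^-_\kappa{:}A$ is absent from the current label.

> **Algorithm 1.**
>
> 1. Apply (r1) and (r2) exhaustively.
> 2. To *probe* $(\kappa,A,x)$, where $x\in D_A^\kappa$, tentatively add $x_\kappa^+{:}A$ and apply (b2) and (r3) exhaustively. The probe *succeeds* if some $D^\kappa_B$ is then empty. While some probe succeeds, expand by (b1), close the first child by the steps of the probe and (b3), and continue from the second child.
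> 3. If (r4) applies, finish the proof. Otherwise report that $s$ does not hold.

**Lemma 2.** *If $\mathbb M$ is tame, a negative report of Algorithm 1 is correct.*

*Proof.* Since (r4) does not apply, some case $\kappa$ has all its sets $D_A$ non-empty. Since no probe succeeds, each $A\in S$ and $x\in D_A$ yields a family $D'\subseteq D$ of non-empty sets with $D'_A=\{x\}$ that is stable under (r3). Stability means that $D'$ is arc consistent for the table conditions relating each compound formula to its arguments.

Call a formula a *root* if it does not begin with a unary connective. Each member of $S$ is uniquely $uA$ with $A\in S$ a root, and $T_A=\{u:uA\in S\}$ is a frame. Form an instance over $\mathbf P_X$ with variable set $S$ and the following constraints:

- $R_{f,T_A}(B_1,\dots,B_r,(uA)_u)$ for each root $A=f(B_1,\dots,B_r)$ with $r\geq2$;
- $R_{\bullet,T_A}((uA)_u)$ for each variable or constant $A\in S$;
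- the list $\alpha\cap X$ on $B$ for each $\alpha{:}B\in s$, and the list $\{\kappa(f)\}$ on each constant $f\in S$.

Identify values with singletons. We claim that each family $D'$ is arc consistent for this instance. The lists are respected because of step 1. For a constraint $R_{f,T_A}$, the table conditions on its coordinates form a tree: at most one condition for the head, and a binary condition for each non-empty word. A value at any coordinate therefore extends outwards, within $D'$, to values satisfying all these conditions. The corresponding singletons form a tuple of $R_{f,T_A}$, which proves the claim.

Thus $D$ is singleton arc consistent, and Fact 2 gives a solution $(U_B)_{B\in S}$. Treat the roots in order of size. Once the arguments $B_j$ of a root $A$ have values $v(B_j)\in U_{B_j}$, its constraint supplies values $v(uA)\in U_{uA}$ that respect the tables. For constants the tables are respected because of their lists. The resulting map extends to a valuation satisfying $s$. ∎

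*Proof of Theorem 1(1).* Each successful probe removes an element from some $D^\kappa_A$. So there are $O(|S|)$ successful probes, each with $O(|S|)$ steps. Algorithm 1 therefore runs in polynomial time and produces proofs of size $O(|S|^2)$. It is correct by soundness and Lemma 2.

For the linear calculus, first suppose that some connective $f$ has arity at least 2. Put $A*B=f(A,B,\dots,B)$, and note that this formula determines $A$ and $B$. Introduce signs $[x,y]_\kappa$, and read $[x,y]{:}A*B$ as the negation of "$x^+{:}A$ and $y^+{:}B$". Keep (r1)–(r4), and replace (b1)–(b3) by these rules:

- $y^-{:}q\,/\,[x,y]{:}p*q$;
- $\varnothing\,/\,[x,y]{:}p*p$, for $y\ne x$;
- for each $z\in X$, each rule (r3) with every signed formula $a^-{:}A_i$ replaced by $[z,a]{:}p*A_i$, where $p$ is fresh;
- $\{[x,y]{:}p*q\mid y\in X\}\,/\,x^-{:}p$.

These rules are linear and sound. They simulate a successful probe $(\kappa,A,x)$ in $O(|S|)$ steps. The first imports the current label, the second replaces (b2), the third replaces (r3), and the fourth concludes $x^-{:}A$. The resulting proof is $\{p*q\}$-analytic and has size $O(|S|^2)$.

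If no connective has arity greater than 1, then (r1)–(r4) suffice, even without assuming tameness. Apply (r1)–(r3) exhaustively. If (r4) does not apply, some case has an arc consistent family $D$. Choose values in $D$ for the variables and constants. Then choose successively $v(gA)\in g_X(v(A))\cap D_{gA}$. This gives a countermodel. ∎

## 5 Proof size over wild matrices

We first extract an abelian group from wildness. We then encode locally consistent linear equations as sequents. Finally we show that auxiliary signs do not help to refute them.

### 5.1 Operations on networks

Fix a component $X$ and a number $h$. Let $E$ be the set of $T_h$-blocks, now simply called blocks. A *gate* is a tuple $\gamma=(f,u_1,\dots,u_r)$, where $f$ has arity $r\ge2$ and $u_j\in T_h$. It defines the non-empty sets
$$\gamma(\beta_1,\dots,\beta_r)=\{\beta\in E:\beta(\epsilon)\in f_X(\beta_1(u_1),\dots,\beta_r(u_r))\}.$$
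A *test* is a pair $(u,Z)$ with $u\in T_h$ and $Z$ a list. A block $\beta$ *passes* it if $\beta(u)\in Z$.

A *network* is a finite acyclic graph in which each node is either a *source* or has a gate and a matching tuple of children. Each node also carries a set of tests. Different nodes may have the same gate and the same children. A *solution* $F$ assigns to each node a block passing its tests, so that $F(b)\in\gamma(F(b_1),\dots,F(b_r))$ whenever $b$ has gate $\gamma$ and children $b_1,\dots,b_r$.

A *shape* is a term built from $\bullet$ using gates. A *run* of shape $\bullet$ is a block, which is also its *top*. A run of shape $\gamma(\theta_1,\dots,\theta_r)$ is a tuple $\tau=(\beta;\tau|_1,\dots,\tau|_r)$, where $\tau|_j$ is a run of shape $\theta_j$ and
$$\operatorname{top}\tau=\beta\in\gamma(\operatorname{top}\tau|_1,\dots,\operatorname{top}\tau|_r).$$
We regard the shape as part of the run. Every shape has a run.

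A $k$-ary *causal operation of depth $d$* sends any $k$ runs of a common shape of depth at most $d$ to a run of that shape. It must commute with the maps $\tau\mapsto\tau|_j$. Also, the top of its output must pass every test passed by the tops of all its inputs.

Causal operations include the projections and are closed under composition. They are idempotent, because singletons are lists. Acting coordinatewise on the product, over all shapes of depth at most $d$, of the sets of runs, they are thus exactly the term operations of a finite idempotent algebra $\mathbf A_{X,h,d}$.

For a finite non-empty set $\Lambda$, define a network $\mathcal G(\Lambda)$. Its nodes are the families $\boldsymbol\tau=(\tau_\lambda)_{\lambda\in\Lambda}$ of runs of a common shape of depth at most $d$. Families of shape $\bullet$ are sources. Any other family has the outer gate of its shape, and its children are $\boldsymbol\tau|_j=(\tau_\lambda|_j)_\lambda$. A node carries the tests passed by all the blocks $\operatorname{top}\tau_\lambda$. Every solution $F$ of $\mathcal G(\Lambda)$ gives a $\Lambda$-ary causal operation by the recursion
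$$\widehat F(\boldsymbol\tau)=\big(F(\boldsymbol\tau);\widehat F(\boldsymbol\tau|_1),\dots,\widehat F(\boldsymbol\tau|_r)\big).$$

Causal operations will induce polymorphisms of $\mathbf P_X$, but identities between them will survive only as inclusions. The next lemma repairs this loss. It reflects the incompatibility of orders with affine behaviour known from tame congruence theory [19]. Its proof is in the Appendix.

**Lemma 3.** *Let $\mathbf P$ be a finite structure with a partial order $\le$ among its relations. Suppose it has polymorphisms $w_2,w_3,w_4$ with $w_2\le w_k^\pi$ pointwise, for $k=3,4$ and all special $\pi$. Then it has a linked triple of polymorphisms.*

**Lemma 4.** *If $\mathbb M$ is wild, some $\mathbf A_{X,h,d}$ has no linked triple of term operations.*

*Proof.* Suppose they all have one, and fix $X$ and $h$. Causal operations restrict to smaller depths, and at each depth there are finitely many triples. By König's lemma there is a linked triple $w_2,w_3,w_4$ of causal operations defined on all shapes.

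For a $k$-ary causal operation $w$ on all shapes, let $w^\sharp(U^1,\dots,U^k)$ be the set of values
$$\big(\operatorname{top}w(\tau^1,\dots,\tau^k)\big)(u),$$
where $u\in T_h$, the runs $\tau^i$ have a common shape, and $(\operatorname{top}\tau^i)(u)\in U^i$ for all $i$. Runs of shape $\bullet$ show that this set is non-empty. The operation $w^\sharp$ is monotone, and it preserves the lists because $w$ preserves tests.

We check that it preserves $R_{f,T_h}$. Take tuples $(S^i_1,\dots,S^i_r,(U^i_u)_u)$ of this relation, for $i\in[k]$. Take also values $a_j\in w^\sharp(S^1_j,\dots,S^k_j)$, each witnessed by a word $u_j$ and runs $\tau^1_j,\dots,\tau^k_j$. For each $i$ the relation supplies a block $\beta^i$ with $\beta^i(u)\in U^i_u$ for all $u$, and with
$$\beta^i(\epsilon)\in f_X\big((\operatorname{top}\tau^i_1)(u_1),\dots,(\operatorname{top}\tau^i_r)(u_r)\big).$$
Then the $\tau^i=(\beta^i;\tau^i_1,\dots,\tau^i_r)$ are runs of a common shape with outer gate $(f,u_1,\dots,u_r)$. If $f=\bullet$, take $\tau^i=\beta^i$. The top $\beta$ of $w(\tau^1,\dots,\tau^k)$ has $\beta(\epsilon)\in f_X(\vec a)$, since $w$ commutes with taking subruns. By definition, $\beta(u)\in w^\sharp(U^1_u,\dots,U^k_u)$ for every $u$, as required.

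The definition also gives $(w^\pi)^\sharp\subseteq(w^\sharp)^\pi$ pointwise. Lemma 3 now yields a linked triple preserving inclusion, the lists and all the relations $R_{f,T_h}$. There are finitely many triples of operations on the universe of $\mathbf P_X$, so one triple works for infinitely many $h$, and hence for all frames. Thus $\mathbb M$ is tame. ∎

### 5.2 Hard sequents

From now on $\mathbb M$ is wild. Fix $X,h,d$ from Lemma 4, take $Q$ from Fact 1, and let $m=|Q|$. We combine Tseitin's equations on expanders, as used by Urquhart [25], with an encoding by minors in the style of [5].

There is $\zeta>0$ such that, for all large even $n$, some connected simple 3-regular graph $G$ on $n$ vertices has at least $\zeta|W|$ edges leaving each set $W$ of at most $n/2$ vertices [10]. Orient $G$, and choose elements $\chi_t\in\mathbb Z_m$, one for each vertex $t$, with sum 1. The *equation at $t$* is
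$$\sum_{e\ni t}\pm a_e=\chi_t,$$
with signs given by the orientation. Let $\Lambda_t$ be its set of solutions in $\mathbb Z_m$, and let $\Lambda_e=\mathbb Z_m$ for each edge $e$. In a solution, any two of the three edge values can be prescribed freely.

Let $e\ni t$. A node $\boldsymbol\sigma$ of $\mathcal G(\Lambda_e)$ gives a node $\boldsymbol\sigma^t=(\sigma_{\lambda(e)})_{\lambda\in\Lambda_t}$ of $\mathcal G(\Lambda_t)$ with the same tests. A non-constant family arises in this way from at most one pair $(e,\boldsymbol\sigma)$, because any two edge values are independent. For a node $\boldsymbol\tau$ of $\mathcal G(\Lambda_t)$, put
$$[\boldsymbol\tau]_t=\begin{cases}(e,\boldsymbol\sigma)&\text{if }\boldsymbol\tau=\boldsymbol\sigma^t\text{ is non-constant},\\(t,\boldsymbol\tau)&\text{otherwise.}\end{cases}$$

The network $\mathcal N_n$ contains, for each edge $e$, a copy of $\mathcal G(\Lambda_e)$ with nodes $(e,\boldsymbol\sigma)$. It also contains the nodes $(t,\boldsymbol\tau)$ from the second clause. Such a node has the gate and tests of $\boldsymbol\tau$, and its children are $[\boldsymbol\tau|_j]_t$. The first coordinate of a node is its *location*. Each location has a bounded number of nodes. Here and below, "bounded" means independently of $n$.

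**Lemma 5.** *The network $\mathcal N_n$ has no solution.*

*Proof.* Suppose $F$ is a solution. Put $F_e(\boldsymbol\sigma)=F(e,\boldsymbol\sigma)$ and $F_t(\boldsymbol\tau)=F([\boldsymbol\tau]_t)$. Then $F_t(\boldsymbol\sigma^t)=F_e(\boldsymbol\sigma)$. For non-constant families this holds by definition. For constant ones, the singleton tests determine both sides.

Clearly $F_e$ solves $\mathcal G(\Lambda_e)$. Since $\boldsymbol\sigma^t|_j=(\boldsymbol\sigma|_j)^t$, the identity above shows that $F_t$ solves $\mathcal G(\Lambda_t)$ and that $\widehat F_e$ is the minor of $\widehat F_t$ along $\lambda\mapsto\lambda(e)$. Their coefficients therefore satisfy $c_{e,a}=\sum_{\lambda(e)=a}c_{t,\lambda}$.

As $m$ annihilates $\operatorname{End}(Q)$, we may put $z_e=\sum_{a\in\mathbb Z_m}a\,c_{e,a}$. Then
$$\sum_{e\ni t}\pm z_e=\sum_{\lambda\in\Lambda_t}\chi_t\,c_{t,\lambda}=\chi_t\cdot\mathrm{id}.$$
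Summing over $t$ gives $0=\mathrm{id}$, a contradiction. ∎

Nodes with the same gate and children must be represented by different formulas. We therefore represent each node by many formulas, using a random splitting related to the sparse-instance construction of Feder and Vardi [14]. The splitting is provided by the next lemma, proved in the Appendix.

**Lemma 6.** *Given $\mu\ge1$, $r_0\geq2$ and $0<\delta\le1$, there is $\nu\geq2\mu$ with the following property. Let $2\le r\le r_0$, and let $C_1,\dots,C_r$ be finite sets of size at least $\nu$. Then $\prod_j C_j$ has a $\mu$-colouring in which each colour occupies at least a fraction $1/(2\mu)$ of every box $\prod_j S_j$ with $S_j\subseteq C_j$ and $|S_j|\ge\delta|C_j|$.*

A parent of a node has the same location, or is located at an endpoint of that location. So a constant $\mu$ bounds the number of nodes that share a gate and a tuple of children. Let $r_0\geq 2$ bound the arities. Put
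$$\delta_0=1/|E|,\qquad\delta_{i+1}=\delta_i^{r_0}/(2\mu|E|),$$
and take $\nu$ from Lemma 6 with $\delta=\delta_d$.

We define a set $C(b)$ of formulas, the *copies* of the node $b$, by induction on the depth of its shape. A source receives $\nu$ fresh variables. Now consider the nodes with gate $(f,u_1,\dots,u_r)$ and children $b_1,\dots,b_r$. Colour $\prod_j C(b_j)$ by Lemma 6, and give these nodes different colours. The copies of such a node are the formulas $f(u_1A_1,\dots,u_rA_r)$ for the tuples $(A_1,\dots,A_r)$ of its colour. There are at least $\nu^2/(2\mu)\geq\nu$ of them, so the induction can continue.

No copy begins with a unary connective. By unique readability and induction, different nodes have disjoint sets of copies, and a formula $uA$ with $A$ a copy determines $u$ and $A$. The number and sizes of the copies of a node are bounded.

**Definition 3.** The sequent $s_n$ contains $\Delta_x(q_x)$ for each $x\in X$, where the $q_x$ are fresh variables. Further, for every node $b$, copy $A\in C(b)$ and test $(u,Z)$ of $b$, it contains $\alpha{:}uA$ if $Z=\alpha\cap X$, and it contains $\Delta_x(uA)$ if $Z=\{x\}$.

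**Lemma 7.** *The sequent $s_n$ holds, has size $O(n)$, and consists of formulas of bounded size.*

*Proof.* Only the first claim needs an argument. Suppose $v$ satisfies $s_n$. By (1), its image is a total set containing $X$, so it equals $X$. Each copy $A$ thus has a block $u\mapsto v(uA)$, which passes the tests of its node.

For each node $b$ of depth $i$, we choose $S(b)\subseteq C(b)$ of density at least $\delta_i$ on which this block has a constant value $F(b)$. For a source, take the most frequent block. For a node with children $b_j$, the number of copies built from tuples in $\prod_j S(b_j)$ is at least
$$\frac1{2\mu}\prod_j|S(b_j)|\ \ge\ \frac{\delta_{i-1}^{r_0}}{2\mu}\,|C(b)|.$$
Take the most frequent block among these copies. Since $v$ respects the tables, $F$ satisfies the gate condition at $b$. So $F$ solves $\mathcal N_n$, contrary to Lemma 5. ∎

### 5.3 The lower bound

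Fix a sound calculus and a finite $\Psi$. There are constants $d'$ and $K\geq1$ such that, in any $\Psi$-analytic proof of $s_n$, every formula has depth at most $d'$, and every formula or rule instance has at most $K$ variables. For a finite set $I$ of variables, let $L(I)$ be the set of formulas of depth at most $d'$ with variables in $I$.

Order $X$ linearly. The *default value* of a variable is the least element of $X$. The default value of any other formula is the least element of $X$ allowed by its table, given the values of its arguments. A *pattern on $I$* is a map $L(I)\to X$ that respects the tables and gives default values to variable-free formulas.

The next lemma gives the auxiliary signs a local semantics. Its proof, in the Appendix, is a Ramsey canonization of the kind used in [9].

**Lemma 8.** *There is a relation $v\Vdash\varphi$, between patterns $v$ on sets $I$ of at most $K$ variables and signed formulas $\varphi$ over $L(I)$, such that:*

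1. *whether $v\Vdash\varphi$ depends only on $\varphi$ and the restriction of $v$ to $L(\operatorname{var}\varphi)$;*
2. *if $\varphi$ has a basic sign and $v$ satisfies it, then $v\Vdash\varphi$;*
3. *if $\Gamma/\Theta$ is a rule instance over $L(I)$ and $v\Vdash\varphi$ for all $\varphi\in\Gamma$, then $v\Vdash\varphi$ for some $\varphi\in\Theta$.*

*Proof of Theorem 1(2).* We adapt the halving argument behind the size–width relation for tree-like resolution [7].

*Admissible assignments.* Let $H$ be a set of fewer than $\zeta n/2$ edges. Then $G-H$ has a connected component with more than $n/2$ vertices, which we call its *large part*. Otherwise the boundaries of its connected components would have total size at least $\zeta n$, while each edge of $H$ is counted at most twice.

Call $\rho:H\to\mathbb Z_m$ *admissible* if $|H|<\zeta n/2$ and $\rho$ extends to all edges so as to satisfy every equation except the one at a single vertex of the large part of $G-H$. A violation can be moved along a path by adjusting its edges one after another. This gives the following properties.

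- The empty assignment is admissible: move all violations to the root of a spanning tree.
- Restrictions of admissible assignments are admissible, since the large part can only grow.
- An admissible $\rho$ extends admissibly to any larger domain of size less than $\zeta n/2$. The new large part lies within the old one, so the violation can be moved there without changing $\rho$.
- An admissible $\rho$ defined on the three edges at $t$ satisfies the equation at $t$, since $t$ is then outside the large part.

*Local valuations.* Suppose the variable $p$ is a copy of a source. If its location is a vertex, let $\operatorname{near}(p)$ consist of the edges at that vertex. If its location is an edge, let $\operatorname{near}(p)$ consist of the edges at its endpoints. For other variables put $\operatorname{near}(p)=\varnothing$. Always $|\operatorname{near}(p)|\le5$. An admissible $\rho$ *sees* a formula if its domain contains $\operatorname{near}(p)$ for every variable $p$ of the formula.

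Suppose $\rho$ sees a copy $A$ of a node $(\ell,\boldsymbol\tau)$. The formula $A$ contains a variable located at $\ell$ or, if $\ell$ is a vertex, at an incident edge. Hence $\rho$ determines an element $\lambda\in\Lambda_\ell$. Put
$$v_\rho(uA)=(\operatorname{top}\tau_\lambda)(u)\qquad(u\in T_h).$$
Put also $v_\rho(q_x)=x$, and give default values to all other formulas seen by $\rho$.

The runs selected at the children of a node are the subruns of the run selected at that node. So $v_\rho$ respects the tables and extends to a valuation. The selected blocks pass their tests, so by (1) $v_\rho$ satisfies every member of $s_n$ that $\rho$ sees. If $\rho'\supseteq\rho$ is admissible, then $v_{\rho'}$ extends $v_\rho$.

Write $\rho\Vdash\varphi$ if $\rho$ sees $\varphi$ and the restriction of $v_\rho$ to $L(\operatorname{var}\varphi)$ is related to $\varphi$ by Lemma 8. Say that $\rho$ *forces* $\varphi$ if $\rho'\Vdash\varphi$ for every admissible $\rho'\supseteq\rho$ that sees $\varphi$. Forcing is preserved under admissible extensions, and $\rho\Vdash\varphi$ implies that $\rho$ forces $\varphi$. By Lemma 8(2), the empty assignment forces every member of $s_n$.

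*Walking down a proof.* Take a $\Psi$-analytic proof of $s_n$. Starting at the root with $\rho$ empty, we maintain an admissible $\rho$ that forces the current label. We continue as long as
$$|\operatorname{dom}\rho|+5K<\zeta n/2.\tag{2}$$

Let $\Gamma/\Theta$ be the instance applied at the current node. Let $H$ consist of $\operatorname{dom}\rho$ and the sets $\operatorname{near}(p)$ for the variables of this instance. By (2), $\rho$ has admissible extensions to $H$. Each such extension $\rho'$ has $\rho'\Vdash\varphi$ for all $\varphi\in\Gamma$, and hence, by Lemma 8, for some $\varphi\in\Theta$. In particular, $\Theta\neq\varnothing$.

Let $\varphi_0\in\Theta$ correspond to a child with a largest subtree. If $\rho$ forces $\varphi_0$, move to that child and keep $\rho$.

Otherwise some admissible extension sees $\varphi_0$ and is not related to it by $\Vdash$. Restrict this extension to $\operatorname{dom}\rho$ together with the edges needed to see $\varphi_0$, and then extend it admissibly to $H$. The result $\rho'$ has $\rho'\nVdash\varphi_0$, so $\rho'\Vdash\varphi_1$ for some other $\varphi_1\in\Theta$. Move to the child for $\varphi_1$, and replace $\rho$ by $\rho'$. This adds at most $5K$ edges and at least halves the size of the current subtree.

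The tree is finite and the walk never reaches $\star$, so (2) eventually fails. By then at least $\zeta n/(10K)-1$ halvings have occurred. The proof therefore has at least $2^{\zeta n/(10K)-1}$ nodes. ∎

## 6 Proof search in two dimensions

A matrix with $\mathsf N=\varnothing$ presents an ordinary multiple-conclusion logic, given by its sequents in the signs $\mathsf Y,\bar{\mathsf Y}$. Recall from [16] that the *t-aspect* of a two-dimensional calculus consists of its provable statements whose two rejection positions are empty. For such a logic, one rejection dimension can do the work of all the auxiliary signs.

**Corollary 2.** *Let $\mathbb M$ be as in Theorem 1, with $\mathsf N=\varnothing$ and some connective of arity at least 2. Then $\mathbb M$ is tame if and only if its logic is the t-aspect of a finite two-dimensional calculus in which, for some finite $\Psi$, all valid sequents of that logic have $\Psi$-analytic proofs of polynomial size.*

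*Proof.* Suppose $\mathbb M$ is tame. In the probing calculus, drop the rules mentioning $\mathsf N$ or $\bar{\mathsf N}$, and add the rule $\varnothing/\mathsf Y{:}p,\bar{\mathsf Y}{:}p$. Number the remaining signs other than $\mathsf Y$. Put $A^{(0)}=A$ and $A^{(i+1)}=A^{(i)}*A^{(i)}$, and represent sign number $i$ on $A$ by the rejection of $A*A^{(i)}$.

This formula determines $i$ and $A$. Hence every valuation, under the intended reading of the signs, yields sets of accepted and rejected formulas that respect all translated rules. So the t-aspect is sound.

To prove a valid sequent, apply the added rule to each formula of its succedent. The first child closes at once, and the second records the sign $\bar{\mathsf Y}$. Then run Algorithm 1. This gives analytic proofs of quadratic size. Completeness for infinite statements follows by compactness, since $V$ is finite.

Conversely, take a calculus as in the statement. Treat its rejection dimension as an auxiliary sign and add the clash rule for $\mathsf Y$. The result is sound in our sense, because deleting the clash steps from a proof gives a proof in the t-aspect. Suppose $\mathbb M$ is wild. Each member of $s_n$ is satisfied by some $v_\rho$, so none has the sign $\mathsf N$. Deleting the members with sign $\bar{\mathsf N}$ leaves a valid sequent of the logic. Its polynomial-size analytic proofs would give such proofs of $s_n$, contradicting Theorem 1(2). ∎

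The extra dimension cannot in general be omitted, even if analyticity is given up.

**Proposition 1.** *There is a tame monadic three-valued matrix with $\mathsf N=\varnothing$, with valid sequents of size $O(n)$ whose proofs have size $2^{\Omega(n)}$ in every finite, finitary calculus in the sense of [16] that is sound for the matrix.*

*Proof.* Let $V=\{0,\frac12,1\}$ and $\mathsf Y=\{1\}$, with a single unary connective given by
$$g_{\mathbb M}(0)=\{0\},\qquad g_{\mathbb M}(\tfrac12)=\{1\},\qquad g_{\mathbb M}(1)=\{\tfrac12,1\}.$$
The formulas $p$ and $gp$ separate the values, and the matrix is tame by Example 3. The sequent $\{\mathsf Y{:}p,\ \bar{\mathsf Y}{:}g^np,\ \bar{\mathsf Y}{:}g^{n+1}p\}$ holds.

Let $k\geq1$ bound the depth of the formulas in the rules. In a proof of this sequent, consider the nodes whose labels contain no rejected formula. The *height* of such a node is the largest $i$ for which $g^ip$ is accepted, or 0 if there is none. We show by induction that a node of height $i$ has at least $2^{(n-i)/k}$ leaves in its subtree. A closed leaf has height at least $n$, so the claim holds there.

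Suppose the node is expanded by a schema under a substitution $\sigma$. Let $v_0,v_1$ give the value 1 to the formulas $g^lp$ with $l\leq i$, and to all formulas in other variables. Above $g^ip$, let them alternate between $\frac12$ and 1 in opposite phases. Let $v_j'$ agree with $v_j\circ\sigma$ on formulas whose variable occurs in the antecedent of the schema, and be 0 elsewhere.

Each $v_j'$ is a valuation satisfying that antecedent. By soundness it designates some formula $A_j$ in the acceptance part of the succedent. The variable of $A_j$ occurs in the antecedent, so the child accepting $\sigma(A_j)$ has height at most $i+k$. If one of these two children has height $i$, apply the induction hypothesis to it. Otherwise they are distinct, because the phases are opposite, and together they have at least $2\cdot2^{(n-i-k)/k}$ leaves. ∎

## 7 Conclusion

For finite monadic matrices, the best attainable size of analytic proof trees is either at most quadratic or exponential, and the tables determine which. Whenever any calculus and any heuristic achieve subexponential analytic search, Algorithm 1 achieves polynomial search. In the same cases, multiple conclusions can be exchanged for additional dimensions without loss of analyticity.

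Unlike the gap theorems of [2, 15], the result concerns schematic rules over formulas, and its lower bound does not depend on a chosen encoding. It is, however, a bound on analytic trees. We have not proved it for proofs that reuse subproofs, and it says nothing about unrestricted non-analytic proofs. Example 2 shows that it does not imply computational hardness. In view of Proposition 1, it also remains to determine which tame matrices have short proofs without any auxiliary dimension.

## References

1. F. Abramson, L. Harrington. Models without indiscernibles. *J. Symb. Log.* 43, 1978.
2. A. Atserias, J. Ochremiak. Proof complexity meets algebra. *ACM Trans. Comput. Log.* 20, 2019. arXiv:1711.07320.
3. A. Avron, I. Lev. Non-deterministic multiple-valued structures. *J. Log. Comput.* 15, 2005.
4. M. Baaz, O. Lahav, A. Zamansky. Finite-valued semantics for canonical labelled calculi. *J. Autom. Reason.* 51, 2013.
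5. L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68, 2021.
6. L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61, 2014.
7. E. Ben-Sasson, A. Wigderson. Short proofs are narrow—resolution made simple. *J. ACM* 48, 2001.
8. O. Beyersdorff, A. Meier, M. Thomas, H. Vollmer. The complexity of propositional implication. *Inf. Process. Lett.* 109, 2009.
9. M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. *J. Symb. Log.* 78, 2013.
10. B. Bollobás. The isoperimetric number of random regular graphs. *Eur. J. Comb.* 9, 1988.
11. C. Caleiro, S. Marcelino. Analytic calculi for monadic PNmatrices. *WoLLIC*, 2019.
12. M. D'Agostino, M. Finger, D. Gabbay. Semantics and proof-theory of depth bounded Boolean logics. *Theor. Comput. Sci.* 480, 2013.
13. R. Debruyne, C. Bessière. Some practicable filtering techniques for the constraint satisfaction problem. *IJCAI*, 1997.
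14. T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
15. E. Grädel, M. Grohe, B. Pago, W. Pakusa. A finite-model-theoretic view on propositional proof complexity. *Log. Methods Comput. Sci.* 15, 2019. arXiv:1802.09377.
16. V. Greati, S. Marcelino, J. Marcos. Proof search on bilateralist judgments over non-deterministic semantics. *TABLEAUX*, 2021. arXiv:2107.08349.
17. V. Greati, J. Marcos. Finite two-dimensional proof systems for non-finitely axiomatizable logics. *IJCAR*, 2022. arXiv:2205.08920.
18. R. Hähnle. *Automated Deduction in Multiple-Valued Logics*. Oxford University Press, 1994.
19. D. Hobby, R. McKenzie. *The Structure of Finite Algebras*. AMS, 1988.
20. M. Kozik. Weak consistency notions for all the CSPs of bounded width. *LICS*, 2016. arXiv:1605.00565.
21. M. Kozik, A. Krokhin, M. Valeriote, R. Willard. Characterizations of several Maltsev conditions. *Algebra Universalis* 73, 2015.
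22. J. Nešetřil, V. Rödl. Partitions of finite relational and set systems. *J. Comb. Theory A* 22, 1977.
23. D. Shoesmith, T. Smiley. *Multiple-Conclusion Logic*. Cambridge University Press, 1978.
24. Á. Szendrei. A survey on strictly simple algebras and minimal varieties. In *Universal Algebra and Quasigroup Theory*, Heldermann, 1992.
25. A. Urquhart. Hard examples for resolution. *J. ACM* 34, 1987.
26. M. Valeriote. A subalgebra intersection property for congruence distributive varieties. *Canad. J. Math.* 61, 2009.

## Appendix: Proofs of auxiliary results

**Proof of Lemma 1.** There are finitely many components and candidate triples, and preservation of inclusion and of the lists is a finite check. It remains to decide whether a given $k$-ary operation $w$ preserves $R_{f,T_h}$ for all $h$.

For a family $U=(U_u)_{u\in T_h}$, let $B(U)$ be the set of values $\beta(\epsilon)$ of blocks with $\beta(u)\in U_u$ for all $u$. Then $(S_1,\dots,S_r,U)\in R_{f,T_h}$ if and only if $f_X(\vec a)$ meets $B(U)$ for every $\vec a\in\prod_j S_j$. So preservation at level $h$ can be decided from the set $\mathcal B_h$ of all tuples
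$$\big(B(U^1),\dots,B(U^k),B(w(U^1,\dots,U^k))\big),$$
where $w$ is applied coordinatewise.

A family $U$ on $T_{h+1}$ consists of the set $U_\epsilon$ and independently chosen families $U[g]=(U_{ug})_{u\in T_h}$, one for each unary connective $g$. We have
$$B(U)=\{x\in U_\epsilon: g_X(x)\cap B(U[g])\neq\varnothing\text{ for every unary }g\}.$$
Thus $\mathcal B_{h+1}$ is obtained from $\mathcal B_h$ by a computable map that does not depend on $h$. All these sets are subsets of the finite set $\mathcal P(X)^{k+1}$. Compute the sequence until it repeats, and check each term. ∎

**Proof of Lemma 3.** Choose a retraction $e$ of $\mathbf P$ onto a core $\mathbf C$, so that every endomorphism of $\mathbf C$ is an automorphism. Replace each $w_k$ by the restriction of $e\circ w_k$ to $\mathbf C$. The inequalities persist, because $e$ is monotone.

The maps $d_k(x)=w_k(x,\dots,x)$ are automorphisms, and $x\le d_2^{-1}d_k(x)$ for all $x$. A permutation of a finite poset with this property is the identity, so $d_2=d_3=d_4$. Composing with $d_2^{-1}$, we may assume that the $w_k$ are idempotent.

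Consider the algebra of all idempotent polymorphisms of $\mathbf C$. If it has a linked triple, precomposing with $e$ gives one for $\mathbf P$. Otherwise take $S,Q,\eta$ from Fact 1, with $S$ minimal among the subuniverses that $\eta$ maps onto $Q$. Write $w^Q$ for the operation that $w$ induces on $Q$.

We claim that $w\le w'$ implies $w^Q=w'^Q$. Suppose instead that $w'^Q(\vec q)-w^Q(\vec q)=z\ne0$ for some tuple $\vec q$. Let
$$S'=\{b\in S:\text{there is }a\in S\text{ with }a\le b\text{ and }\eta(b)-\eta(a)=z\}.$$
This is a subuniverse, because all operations are monotone and their coefficients sum to the identity.

Given $y\in Q$, choose a tuple $\vec a$ in $S$ with $\eta(\vec a)=\vec q+(y,\dots,y)$. Then $w(\vec a)$ witnesses that $w'(\vec a)\in S'$, and $\eta(w'(\vec a))=w'^Q(\vec q)+y$. Hence $\eta(S')=Q$, and $S'=S$ by minimality. But a $\le$-minimal element of $S$ does not belong to $S'$, since $z\neq0$. This proves the claim.

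By the claim, $w_2^Q,w_3^Q,w_4^Q$ form a linked triple. As noted after Fact 1, this is impossible. ∎

**Proof of Lemma 6.** Let $P=\prod_j|C_j|$. Since $r\ge2$, we have $\sum_j|C_j|\le r_0P/\nu$, so there are at most $2^{r_0P/\nu}$ boxes. Each box under consideration has at least $\delta^{r_0}P$ elements.

Colour the tuples independently and uniformly. By Chernoff's bound, a given colour receives less than half its expected share of a given box with probability at most $\exp(-\delta^{r_0}P/(8\mu))$. The total probability of failure is at most
$$\mu\,2^{r_0P/\nu}\exp\!\big(-\delta^{r_0}P/(8\mu)\big).$$
Since $P\geq\nu$, this is less than 1 for sufficiently large $\nu$. ∎

**Proof of Lemma 8.** Encode a pattern $v$ on $I$ as an ordered relational structure with universe $I$. For each formula $A$ of depth at most $d'$ whose variables are exactly $p_1,\dots,p_j$, with $j\ge1$, and for each $x\in X$, there is a $j$-ary relation. It holds of the increasing tuples $\vec q$ with $v(A(\vec q))=x$. This relational signature is finite.

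Place copies of all patterns on at most $K$ variables, taken up to order-isomorphism, on disjoint sets of variables. They agree on variable-free formulas, so default values extend them to a single pattern $v_0$. Apply Fact 3 to $v_0$, with as many colours as there are sets of signed formulas over $L(\{p_1,\dots,p_K\})$. Identify the universe of the resulting structure $\mathbf C$ with a set $J$ of variables, preserving the order.

Define a pattern $v_1$ on $J$ by recursion on formulas. Give $A(\vec q)$ the value $x$ if $x$ is the only value that the relations of $\mathbf C$ assign to it, and if $x$ is compatible with the table and the values of its arguments. In all other cases use the default value. By induction on formulas, $v_1$ agrees with every induced copy of $v_0$ in $\mathbf C$.

Let $s$ consist of the formulas over $L(J)$, with basic signs, that $v_1$ satisfies. This sequent does not hold, so by soundness it has no proof. Apply the definition of proof to root labels with arbitrary signs, and extend $s$ to a maximal set $\Omega$ of signed formulas over $L(J)$ that has no proof.

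If $\Gamma/\Theta$ is an instance over $L(J)$ with $\Gamma\subseteq\Omega$, then $\Theta$ meets $\Omega$. Otherwise every $\Omega\cup\{\varphi\}$ with $\varphi\in\Theta$ would have a proof, and so would $\Omega$.

Colour each subset $\{q_1<\dots<q_j\}$ of $J$, with $j\le K$, by the set of members of $\Omega$ over those variables, after renaming $q_i$ to $p_i$. Fact 3 gives a copy of $v_0$ in which the colour of a subset depends only on the pattern it carries.

Given a pattern $v$ on at most $K$ variables, choose an order-preserving embedding $\iota$ of $v$ into this copy, and put
$$v\Vdash\varphi\quad\text{iff}\quad\iota(\varphi)\in\Omega.$$
By the choice of the copy, this depends only on $\varphi$ and the restriction of $v$ to $L(\operatorname{var}\varphi)$. This proves item 1 and shows that the choice of $\iota$ is irrelevant. Item 2 follows from $s\subseteq\Omega$. Item 3 follows from the closure property of $\Omega$, since renaming variables turns rule instances into rule instances. ∎
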